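# The Price of a Warm Start in Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many comparisons an ordinal embedding algorithm must choose for itself in order to be both fast and statistically optimal. The algorithm receives a log of $m$ noisy triplet comparisons among $n$ items in $\mathbb R^d$, drawn from an arbitrary distribution, and it may make additional queries. Under the Bradley–Terry–Luce model the optimal prediction error has order $nd/m$. With unlimited time, the log alone gives this error up to a logarithm.

We show that efficient algorithms have a threshold at about $\sqrt{nm}$ queries when the items are well spread. Above it, a landmark warm start followed by one convex step returns an embedding with error $O(nd/m)$ in nearly linear time, for every distribution. Polynomially below it, if noisy three-variable parities are hard, every polynomial-time algorithm loses a factor exponential in $d$, capped at a power of $n$. This holds even for algorithms that query adaptively and need not output an embedding. For configurations of width $w$, the threshold is $\min\{m,\sqrt{nm}/w^2\}$.

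## 1 Introduction

Ordinal embedding places items in Euclidean space using reports of which of two items is nearer to a third. Some of these comparisons are found in logs, such as those of a recommender system. Logged comparisons are plentiful, but their distribution is outside the learner's control. Others are asked on purpose, and each of these has a cost.

Ghosh, Chen and Yue [13] showed that chosen comparisons make embedding fast. Their Landmark Ordinal Embedding (LOE) queries comparisons around a few landmarks and runs in linear time. They proposed to recover statistical efficiency by using its output as a warm start for likelihood maximization, and they raised the question of the trade-off between data and computation. Their synthetic and MNIST experiments spend 20% to 50% of all comparisons on the warm start and sample the rest uniformly. The combination has no guarantee in [13]. This leaves open whether it is optimal, whether it works on non-uniform logs, and how large the warm start must be.

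**Our contribution.** We answer these questions for a linearized form of the combination. Suppose the configuration has diameter at most one and width at least $w$, and put
$$
q^*=\min\{m,\ \sqrt{nm}/w^2\}. \tag{1.1}
$$

- **About $q^*$ queries suffice.** With $O(d^5q^*\log^4m)$ queries, we compute a $d$-dimensional embedding with error $O(nd/m)$ for every distribution of the log. The time is nearly linear, and the error has the minimax order (Theorem 5).
- **About $q^*$ queries are necessary.** Assume that sparse learning parity with noise (LPN) is hard. With $n^{-\epsilon}q^*$ queries, every polynomial-time algorithm has worst-case error at least a constant times $\min\{2^{d/2},n^{\Omega(\epsilon)},(m/n)^{1/3}\}\,n/m$ (Theorem 7).

For well-spread items and a long log, the warm start can therefore be a vanishing fraction of the data. Its role is computational, since an exponential-time learner does almost as well without it.

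## 2 Related Work

**Ordinal embedding.** Standard methods minimize a hinge or logistic loss [2, 23]. Jain, Jamieson and Nowak [16] prove prediction and recovery bounds for uniformly sampled triplets. Negahban et al. [18] obtain near-optimal rates for convex estimators in low-rank comparison models under structured sampling. For arbitrary distributions, the usual max-norm analysis [21] gives the slow rate $\sqrt{n/m}$. Alon et al. [4] determine the distribution-free sample complexity of triplet learning, without a bound on running time.

**Landmarks and one-step estimation.** Landmark multidimensional scaling (MDS) is due to de Silva and Tenenbaum [10], and its stability is studied in [6]. LOE reaches constant normalized Procrustes error with $O(d^8n\log n)$ queries, with constants that depend on the conditioning of its random landmarks [13].

Our first stage keeps the eigenvalue method of [13, 16] for recovering an additive shift. It selects landmarks greedily in the manner of [17], and bounds their number by a determinant argument familiar from linear bandits [1]. The second stage follows the classical one-step principle [24, §5.7].

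**Computational lower bounds.** There are hardness results for finding an embedding that fits given triplets [7] and for finding a low-rank completion [15]. They do not rule out prediction by other means. Gaps between efficient and inefficient estimation are known for sparse regression [8, 25].

The closest earlier work in method is that of Daniely, Linial and Shalev-Shwartz [9], who derive a sample–time trade-off for improper learning from random constraint satisfaction. Their problem is agnostic and has no queries. Our reduction must make every label follow the comparison model, and it must answer adaptive queries.

## 3 Problem Statement

Let $x_1,\dots,x_n\in\mathbb R^d$ be unknown, with $n\ge d+3$, and let $D_{ij}=\|x_i-x_j\|^2$. The *gap* of a triplet $T=\langle i,j,k\rangle$ of distinct items is
$$
g_x(T)=D_{ij}-D_{ik}.
$$
In the Bradley–Terry–Luce (BTL) model, a comparison on $T$ returns $Y=+1$ with probability $1/(1+e^{-g_x(T)})$ and $Y=-1$ otherwise. Each comparison uses fresh randomness.

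For $0\le w\le d^{-1/2}$, let $\mathcal X(w)$ be the set of configurations with diameter at most $1$ and *width* at least $w$. The width condition is
$$
\max_{i,j}\langle v,x_i-x_j\rangle\ge w\|v\|\qquad\text{for every }v\in\mathbb R^d .
$$
The case $w=0$ imposes no width condition, and there $q^*=m$.

**Problem 1 (Warm-Started Ordinal Embedding).** Let $x\in\mathcal X(w)$, and let $\mu$ be any distribution on triplets. The learner knows $n,d,w$. It receives $m\ge n$ independent triplets from $\mu$ with their BTL labels, and it may adaptively query $q$ further comparisons. It outputs a predictor $\widehat g$, whose *risk* is
$$
R=\mathbb E\ \mathbb E_{T\sim\mu}\big(\widehat g(T)-g_x(T)\big)^2 .
$$

For bounded predictions, this risk is within constant factors of the excess logistic loss. A learner is *polynomial-time* if both training and evaluating $\widehat g$ take time polynomial in $n$ and $m$.

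## 4 One-Step Ordinal Embedding

The algorithm has two stages. The first uses only queries and locates every item to within $O((n/m)^{1/4})$. The second uses only the log and solves a convex problem near that estimate. Algorithm 1 lists the steps.

### 4.1 Preliminaries

**Notation.** Translate so that $x_1=0$, and let $G_{ij}=\langle x_i,x_j\rangle$. For $L\subset[n]$, the matrix $X_L$ has columns $x_l$, $l\in L$. Write $\|v\|_H^2=v^\top Hv$.

**Two facts about the model.** First, $\mathbb E[Y\mid T]=\tanh(g_x(T)/2)$, and $z\mapsto\tanh(z/2)$ has slope in $[1/3,1/2]$ on $[-1,1]$. Second, the label laws at gaps $z$ and $z'$ satisfy
$$
\mathrm{KL}\le (z-z')^2/8, \tag{4.1}
$$
because $\log(1+e^z)$ has second derivative at most $1/4$.

**Prelude: inner products from comparisons.** Comparisons measure only differences of squared distances. The shift recovery of [13, 16] converts these into inner products.

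**Lemma 2.** *For $\zeta\in(0,1)$ there is a symmetric estimate $\widetilde G$ such that $\max_{i,j}|\widetilde G_{ij}-G_{ij}|\le\zeta$ with probability at least $1-1/m$. Any $k\ge d^2$ adaptively chosen entries of $\widetilde G$ can be computed with $O(kd^2\zeta^{-2}\log m)$ queries and operations.*

### 4.2 Selecting the Landmarks

Set
$$
\lambda=\tfrac12\max\{(n/m)^{1/2},\ w(n/m)^{1/4}\},\qquad
\ell=\lceil 2d\log_2(2/\lambda)\rceil,\qquad
\zeta=\frac{\lambda}{16\ell}.
$$
These choices give $n/\lambda^2=4q^*$. For a landmark set $L$, define the weights and score of item $i$ by
$$
\alpha_i=(\widetilde G_{LL}+\lambda I)^{-1}\widetilde G_{Li},\qquad
\pi_i=\widetilde G_{ii}-\widetilde G_{iL}\alpha_i . \tag{4.2}
$$
A large score means that the landmarks explain the item poorly. Such an item becomes the next landmark.

### 4.3 A Linearized Step on the Log

Let $u=(u_1,\dots,u_n)$ be the warm start. The linearization of $g_{u+v}$ at $v=0$ is
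$$
h_v(T)=g_u(T)+2\langle u_i-u_j,v_i-v_j\rangle-2\langle u_i-u_k,v_i-v_k\rangle .
$$
Let $\psi(z)=2\log\cosh(z/2)$ on $[-1,1]$, and extend it as a $C^2$ function with constant second derivative outside this interval. Then $1/3\le\psi''\le1/2$ everywhere. On $[-1,1]$, the function $\psi(z)-Yz$ is twice the logistic loss, up to an additive constant.

Put $\delta=7(n/m)^{1/4}$ and $\nu=\sqrt{m/n}$. Given the log $(T_s,Y_s)_{s\le m}$, we minimize
$$
\mathcal L(v)=\sum_{s=1}^m\big[\psi(h_v(T_s))-Y_sh_v(T_s)\big]+\frac\nu2\|v\|^2
\quad\text{subject to}\quad\max_i\|v_i\|\le\delta . \tag{4.3}
$$

**Algorithm 1 (One-Step Ordinal Embedding).**

1. Set $L=\emptyset$ and compute the diagonal of $\widetilde G$.
2. While some $\pi_i>2\lambda$, add one such $i$ to $L$, compute its column of $\widetilde G$, and update (4.2).
3. Use classical MDS to find $A\in\mathbb R^{d\times|L|}$ minimizing $\|A^\top A-\widetilde G_{LL}\|_F$. Set $u_i=A\alpha_i$.
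4. Find a feasible $\widehat v$ whose expected suboptimality in (4.3) is at most $1$.
5. Output $\widehat x=u+\widehat v$ and $\widehat g=g_{\widehat x}$.

If $|L|$ reaches $\ell$, an inverse in (4.2) does not exist, or some $\|u_i\|>3/2$, the algorithm aborts and outputs $\widehat x=0$.

## 5 Theoretical Analysis

We first bound the amount of data that Algorithm 1 needs, and then show that efficient algorithms cannot use substantially fewer queries. The proofs are in the appendices.

### 5.1 Sample Complexity

The benchmark follows from standard arguments.

**Proposition 3.** *(a) With no queries and unlimited time, risk $O(nd\log m/m)$ is achievable for all $x$ and $\mu$. (b) If $n\ge4d$ and $m\ge nd^2$, every learner with $q\le m$ has risk at least $nd/(48m)$ for some $x\in\mathcal X(w)$ and some $\mu$.*

The warm start is accurate for every item and every configuration.

**Lemma 4.** *On the event of Lemma 2, Algorithm 1 does not abort. Moreover, there is an orthogonal matrix $Q$ such that*
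$$
\max_i\|u_i-Qx_i\|\le\min\{3\sqrt\lambda,\ 14\lambda/w\}\le\delta .
$$

**Theorem 5.** *There is an absolute constant $C$ such that the following holds whenever $m\ge Cn\log^2n$. For every $x\in\mathcal X(w)$ and every $\mu$, Algorithm 1 has risk*
$$
R\le C\,\frac{nd}{m}.
$$
*It uses $O(d^5q^*\log^4m)$ queries and $O(md\log m+d^5q^*\log^4m)$ operations.*

Here scalar minimizations and scalar function evaluations count as single operations.

The choice of $q^*$ has a short explanation. Linearizing at accuracy $\delta$ adds $O(\delta^4)$ to the risk. This is harmless once $\delta$ has order $(n/m)^{1/4}$, and about $q^*$ queries achieve that accuracy.

### 5.2 Computational Complexity

The explanation above concerns one particular algorithm. To treat all polynomial-time algorithms, we use the following hypothesis.

**Assumption (Sparse LPN).** There is a constant $\gamma\in(0,1/2)$ with the following property. Draw $\lceil N^{1+\gamma}\rceil$ independent uniform three-element subsets of $[N]$, and attach a sign to each in one of two ways.

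- *Planted:* draw a uniform secret in $\{\pm1\}^N$. Give each subset the product of its three secret signs, flipped independently with probability $N^{-\gamma}$.
- *Uniform:* use independent uniform signs.

Every family of polynomial-size circuits distinguishes the two cases with advantage less than $1/2$ for all large $N$.

Assumptions of this type go back to Feige [11] and Alekhnovich [3]. They are used in cryptography [5] and are supported by sum-of-squares lower bounds [19]. We need the assumption for only one $\gamma$, however small.

The next lemma produces exactly realizable comparisons whose answers look like coin flips. The number of comparisons per item is exponential in the dimension.

**Lemma 6.** *Assume Sparse LPN and let $K=\lceil6/\gamma\rceil$. Let $\Delta=\Delta(N)$ be a power of two with $1\le\Delta\le N^{\gamma/2}$. Let $t$ be the even one of $\log_2\Delta+K$ and $\log_2\Delta+K+1$, and put*
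$$
n_0=3N2^{t/2},\qquad M_0=n_0\Delta/3 .
$$
*There are distributions $\mathsf{Real}$ and $\mathsf{Null}$ on lists $(T_e,y_e)_{e\le M_0}$, where each $T_e$ is a triplet on $n_0$ items and $y_e\in\{\pm1\}$, with these properties as $N\to\infty$.*

1. *Under $\mathsf{Null}$, the signs are independent and uniform, and they are independent of the triplets.*
2. *Under $\mathsf{Real}$, with probability $1-o(1)$, some configuration in $\mathbb R^{2t}$ with squared norms at most $2^t$ has gap exactly $y_e$ on every $T_e$.*
3. *Circuits of size polynomial in $N$ distinguish the two distributions with advantage $o(1)$.*

**Theorem 7.** *Assume Sparse LPN. There are constants $c,C>0$, depending only on $\gamma$, with the following property. Fix $\epsilon>0$ and a polynomial-time learner, and let $n$ be sufficiently large. Suppose that*
$$
n^\epsilon\le\Lambda\le n,\qquad C\le d\le\Lambda^{1/4},\qquad Cn\le m\le n^{1/\epsilon},\qquad 0\le w\le d^{-1/2}.
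$$
*If the learner makes at most $q^*/\Lambda$ queries, then for some $x\in\mathcal X(w)$ and some $\mu$,*
$$
R\ \ge\ c\,\min\big\{2^{d/2},\ \Lambda^{\gamma/8},\ (m/n)^{1/3}\big\}\,\frac nm .
$$
*This holds even if the learner is given $\mu$.*

The proof shrinks many independent copies of Lemma 6 into a small ball inside a well-spread configuration. The log compares items within a copy. There are too few queries to reveal anything about a typical copy, so the learner must face a pseudorandom list.

Theorems 5 and 7 together identify the exponent of the query budget.

**Corollary 8.** *Fix $a>0$. Let $m=\lceil n^{1+a}\rceil$, $\log_2n\le d\le\log^2n$ and $w=d^{-1/2}$.*

- *With $n^{1+a/2+o(1)}$ queries, risk $O(nd/m)$ is achievable in time $m^{1+o(1)}$.*
- *Under Sparse LPN, for each fixed $\epsilon>0$, every polynomial-time learner with at most $n^{1+a/2-\epsilon}$ queries has worst-case risk at least $n^{\Omega(1)}\cdot nd/m$.*

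*Proof.* Here $q^*=d\sqrt{nm}$ for large $n$. Apply Theorem 5, and apply Theorem 7 with $\Lambda=n^\epsilon$, after decreasing $\epsilon$ so that $m\le n^{1/\epsilon}$. ∎

## 6 Conclusion

A landmark warm start with about $\min\{m,\sqrt{nm}/w^2\}$ queries lets a nearly linear-time algorithm use an arbitrary log at the minimax rate. Under Sparse LPN, this budget cannot be reduced by a power of $n$ once the dimension is logarithmic and $m/n$ is a power of $n$.

Two questions remain. For fixed $d$, our lower bound replaces $d$ by $2^{d/2}$, but this loss does not grow with $n$, and the bound says nothing in dimensions two and three. We also locate the threshold without determining the exact risk below it.

## A Proof of Theorem 5

### A.1 Proof of Lemma 2

Put $\zeta_0=\zeta/(3d+9)$. To estimate a gap, average $O(\zeta_0^{-2}\log m)$ labels, clip the average to $[-\tanh\frac12,\tanh\frac12]$, and invert the link. By Hoeffding's inequality, the error exceeds $\zeta_0$ with probability at most $1/(mn^3)$.

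For the analysis, draw one such estimate for every triplet in advance. The algorithm pays only for the estimates that it reads. All of them are accurate with probability at least $1-1/m$.

For $i\ne j$, the difference $D_{ij}-D_{12}$ is a sum of at most two gaps. For example, if $i,j\ne1$ and $i\ne2$, it equals $g_x\langle i,j,1\rangle+g_x\langle1,i,2\rangle$. It is therefore known to within $2\zeta_0$.

Let $E$ be the distance matrix of the first $d+2$ items, let $J=\mathbf1\mathbf1^\top-I$, and let $\Pi$ be the projection onto $\mathbf1^\perp$. Then
$$
\Pi(E-D_{12}J)\Pi=\Pi E\Pi+D_{12}\Pi .
$$
The matrix $\Pi E\Pi$ is negative semidefinite of rank at most $d$, while $\mathbf1^\perp$ has dimension $d+1$. Hence the largest eigenvalue of the displayed matrix is $D_{12}$. By Weyl's inequality, the corresponding estimate has error at most $2(d+2)\zeta_0$.

Every $D_{ij}$ is now known to within $(2d+6)\zeta_0$. The identity $G_{ij}=(D_{1i}+D_{1j}-D_{ij})/2$ gives error at most $\zeta$. Computing $k$ entries uses $O(k+d^2)$ gap estimates. ∎

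### A.2 Proof of Lemma 4

**Number of landmarks.** Suppose $|L|\le\ell$. Write $X=X_L$ and $V=\lambda I+XX^\top$. Let
$$
F_i(\alpha)=\|x_i-X\alpha\|^2+\lambda\|\alpha\|^2,
\qquad\text{so that}\qquad \min F_i=\lambda\,x_i^\top V^{-1}x_i .
$$
Let $\widetilde F_i$ be the same quadratic with $\widetilde G$ in place of $G$. It is strictly convex because $\ell\zeta<\lambda$. Its minimizer is $\alpha_i$ and its minimum is $\pi_i$. Also,
$$
|\widetilde F_i(\alpha)-F_i(\alpha)|\le\zeta(1+\|\alpha\|_1)^2\le2\zeta(1+\ell\|\alpha\|^2)\le\tfrac18\big(\lambda+F_i(\alpha)\big). \tag{A.1}
$$

If $\pi_i>2\lambda$, then (A.1) gives $\min F_i>\lambda$. This excludes $i\in L$, and it shows that adding $i$ multiplies $\det V$ by $1+x_i^\top V^{-1}x_i>2$. After $zd$ additions, the arithmetic–geometric mean inequality gives
$$
2^{zd}\le\det(V/\lambda)\le(1+z/\lambda)^d .
$$
At $z=2\log_2(2/\lambda)$ we have $2^z=4/\lambda^2>1+z/\lambda$, since $\lambda\le1/2$. By convexity the same holds for all larger $z$. Thus the loop stops with fewer than $\ell$ landmarks.

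**Residuals.** At termination, (A.1) gives $F_i(\alpha_i)\le3\lambda$ for every $i$. With $r_i=x_i-X\alpha_i$, it follows that
$$
\|\alpha_i\|^2\le3,\qquad \|r_i\|^2\le3\lambda,\qquad x_i^\top V^{-1}x_i\le3. \tag{A.2}
$$
By (4.2),
$$
X^\top r_i=\lambda\alpha_i+(G-\widetilde G)_{Li}-(G-\widetilde G)_{LL}\alpha_i ,
$$
so $\|X^\top r_i\|\le\sqrt3\lambda+\sqrt\ell\,\zeta+\sqrt3\,\ell\zeta\le2\lambda$.

**Alignment.** We use a standard Procrustes estimate (compare [12, Lemma 6]). Let $E=A^\top A-X^\top X$. Optimality of $A$ gives $\|E\|_F\le2\ell\zeta=\lambda/8$. Apply an orthogonal map to the true configuration so that $AX^\top$ is symmetric positive semidefinite.

Put $W=A-X$ and $S=A+X$. Then $E=(W^\top S+S^\top W)/2$, and $SW^\top=AA^\top-XX^\top$ is symmetric. Hence
$$
2\|E\|_F^2=\|S^\top W\|_F^2+\operatorname{tr}\big((SW^\top)^2\big)\ge\operatorname{tr}(W^\top SS^\top W).
$$
Since $SS^\top\succeq WW^\top$ and $SS^\top\succeq XX^\top$, both $\|W^\top W\|_F$ and $\|X^\top W\|_F$ are at most $\sqrt2\lambda/8<\lambda/5$.

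The error of item $i$ is $v_i^*=x_i-u_i=r_i-W\alpha_i$. The bounds above give $\|v_i^*\|^2\le7\lambda$ and $\|X^\top v_i^*\|\le3\lambda$, so $\|v_i^*\|_V\le4\lambda$. By Cauchy–Schwarz and (A.2), $|\langle v_i^*,x_j\rangle|\le7\lambda$ for every $j$. The width condition then gives $w\|v_i^*\|\le14\lambda$.

The definition of $\lambda$ ensures $\min\{3\sqrt\lambda,14\lambda/w\}\le\delta$. Finally,
$$
\|u_i\|^2\le\alpha_i^\top\widetilde G_{LL}\alpha_i+\ell\zeta\|\alpha_i\|^2\le\alpha_i^\top(\widetilde G_{LL}+\lambda I)\alpha_i=\widetilde G_{ii}-\pi_i\le1+\zeta+\lambda/8 ,
$$
where the last step uses (A.1). Thus $\|u_i\|<3/2$, and the algorithm does not abort. ∎

### A.3 Proof of Theorem 5

For large $C$ we have $\delta\le1/2$. The output points then always have norm at most $2$, so an event of probability $O(1/m)$ contributes $O(1/m)$ to the risk.

Condition on a first stage for which the event of Lemma 2 holds. The log is independent of this stage. After the alignment above, $v^*=x-u$ is feasible in (4.3).

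Write $h_v(T)=g_u(T)+\langle\phi(T),v\rangle$. The vector $\phi(T)\in\mathbb R^{nd}$ has three nonzero blocks, and $\|\phi(T)\|^2\le108$. For feasible $v$,
$$
|g_{u+v}(T)-h_v(T)|=\big|\|v_i-v_j\|^2-\|v_i-v_k\|^2\big|\le4\delta^2. \tag{A.3}
$$

**Error on the sample.** Let $\phi_s=\phi(T_s)$ and $H=\nu I+\sum_s\phi_s\phi_s^\top$. The Hessian of $\mathcal L$ dominates $H/3$. Writing $\nabla=\nabla\mathcal L(v^*)$, we get
$$
\mathcal L(\widehat v)-\mathcal L(v^*)\ge\langle\nabla,\widehat v-v^*\rangle+\tfrac16\|\widehat v-v^*\|_H^2\ge\tfrac1{12}\|\widehat v-v^*\|_H^2-3\|\nabla\|_{H^{-1}}^2 . \tag{A.4}
$$
The gradient is
$$
\nabla=\sum_s\big(\psi'(g_x(T_s))-Y_s\big)\phi_s+\sum_sb_s\phi_s+\nu v^*,
$$
where $b_s=\psi'(h_{v^*}(T_s))-\psi'(g_x(T_s))$ satisfies $|b_s|\le2\delta^2$ by (A.3). We bound the squared $H^{-1}$-norm of each term.

- Given the triplets, the first term has independent centered coefficients of variance at most $1$. Its expected squared norm is at most $\sum_s\phi_s^\top H^{-1}\phi_s\le nd$.
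- The matrix $(\phi_s^\top H^{-1}\phi_{s'})_{s,s'}$ has norm at most $1$. So the second term contributes at most $\sum_sb_s^2\le4m\delta^4=O(n)$.
- The third term contributes at most $\nu n\delta^2=49n$.

The left side of (A.4) has expectation at most $1$. Therefore $\mathbb E\|\widehat v-v^*\|_H^2=O(nd)$.

**Error under $\mu$.** We use the following case of the matrix Chernoff bound [22]. Suppose independent positive semidefinite $p\times p$ matrices have norms at most $b$ and expected sum $I$. Then their sum dominates $I/2$, except with probability $pe^{-1/(8b)}$.

Apply this to $(\mathbb EH)^{-1/2}H(\mathbb EH)^{-1/2}$ with $b=108/\nu$, splitting the deterministic summand into small pieces. We obtain $H\succeq\frac12\mathbb EH$, except with probability $nd\,e^{-\nu/864}$. This probability is at most $1/m$ because $m\ge Cn\log^2n$. On the good event,
$$
\mathbb E_{T\sim\mu}\big(h_{\widehat v}(T)-h_{v^*}(T)\big)^2\le\frac2m\|\widehat v-v^*\|_H^2 .
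$$
Applying (A.3) to $\widehat v$ and $v^*$ gives $R=O(nd/m+\delta^4)=O(nd/m)$.

**Cost.** The first stage reads $O(n\ell)$ entries of $\widetilde G$, and $\ell=O(d\log m)$. By Lemma 2 its query count is
$$
O(nd^2\ell^3\lambda^{-2}\log m)=O(d^5q^*\log^4m).
$$
Its remaining arithmetic takes $O(n\ell^3)$ operations.

For (4.3), use proximal stochastic dual coordinate ascent [20]. For a sum of $m$ convex, $1$-smooth losses of linear forms of norm at most $b$, plus a $\nu$-strongly convex regularizer, this method reaches expected suboptimality $1$ in $O(k\log(k\Gamma))$ steps. Here $k=m(1+b^2/\nu)$, and $\Gamma\ge2$ bounds the initial duality gap. We include the constraint in the regularizer, and have $k=O(m)$ and $\Gamma=O(m)$. Each step updates three blocks and projects them onto balls, at cost $O(d)$. ∎

## B Proof of Theorem 7

### B.1 Proof of Lemma 6

The construction has $t$ rounds, each of which adds two dimensions. A hidden parity decides whether a round changes the gap of a triplet. We can control this decision, but we cannot control the direction of the change. We therefore repeat with doubled stakes, as in the gambler's martingale, until every gap is correct.

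**Items.** Let $P=2^{t/2}$. There are three disjoint groups of $NP$ items:

- *anchors* $p\in[N]\times[P]$;
- *left items* $(j,\sigma)\in[N]\times\{\pm1\}^{t/2}$, whose bits are indexed by the rounds $1,\dots,t/2$;
- *right items* $(k,\sigma)\in[N]\times\{\pm1\}^{t/2}$, whose bits are indexed by the rounds $t/2+1,\dots,t$.

Each anchor has $\Delta$ *slots*, giving $M_0$ slots in total. For a slot $e$ of anchor $p$, let $i_e$ be the first coordinate of $p$. Draw $j_e,k_e\in[N]$ and $y_e\in\{\pm1\}$ independently and uniformly. Once bits $\sigma_e^1,\dots,\sigma_e^t$ are specified, the triplet of the slot is
$$
T_e=\big\langle\,p,\ (j_e,\sigma_e^1,\dots,\sigma_e^{t/2}),\ (k_e,\sigma_e^{t/2+1},\dots,\sigma_e^t)\,\big\rangle .
$$
Under $\mathsf{Null}$, all these bits are independent and uniform. This proves property 1.

**The distribution $\mathsf{Real}$.** Each slot has a running total, initially $S_e^0=0$. Call a slot *settled* when its total equals $y_e$.

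In round $r$, draw fresh uniform keys $a^r,b^r,c^r\in\{\pm1\}^N$. Draw independent signs $\xi_e^r$, equal to $-1$ with probability $\eta=(3N)^{-\gamma}$. Define the *mask* $z_e^r$ and the bit $\sigma_e^r$ by
$$
z_e^r=a^r_{i_e}b^r_{j_e}c^r_{k_e}\xi_e^r,\qquad
\sigma_e^r=\begin{cases}z_e^r&\text{if }S_e^{r-1}=y_e,\\ -z_e^r&\text{otherwise.}\end{cases} \tag{B.1}
$$

The *round-$r$ sign* of a left item $(j,\sigma)$ is $b_j^r\sigma^r$ for $r\le t/2$, and $b_j^r$ otherwise. That of a right item $(k,\sigma)$ is $c_k^r\sigma^r$ for $r>t/2$, and $c_k^r$ otherwise. Let $\bar b_e^r$ and $\bar c_e^r$ be these signs for the two items in $T_e$, and set
$$
\chi_e^r=\tfrac12\big(\bar c_e^r-a^r_{i_e}\bar b_e^r\big).
$$
Exactly one of the two items carries the bit $\sigma_e^r$, so $a^r_{i_e}\bar b_e^r\bar c_e^r=\sigma_e^rz_e^r\xi_e^r$. Consequently, when $\xi_e^r=1$, we have $\chi_e^r=0$ on a settled slot and $\chi_e^r=\pm1$ on an unsettled slot.

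Call round $r$ *clean* for anchor $p$ if $\xi_e^r=1$ on all its slots. The anchor chooses a stake $\omega_p^r$ as follows.

- In its $h$th clean round, for $h\le\log_2\Delta+1$, it takes $\omega_p^r=\pm2^{h-1}$. The sign is chosen so that $y_e\omega_p^r\chi_e^r>0$ on at least half of its unsettled slots.
- In every other round it takes $\omega_p^r=0$.

The round ends with the update $S_e^r=S_e^{r-1}+\omega_p^r\chi_e^r$.

**All slots settle.** After an anchor has placed $h$ nonzero stakes, at most $\Delta/2^h$ of its slots are unsettled, and each of these has $y_eS_e=1-2^h$. This is true for $h=0$. The next nonzero stake leaves the settled slots unchanged. It changes $y_eS_e$ on an unsettled slot to either $1$ or $1-2^{h+1}$, and the first outcome occurs on at least half of them. This proves the claim by induction.

Thus $\log_2\Delta+1$ clean rounds settle all the slots of an anchor. An anchor can fail only if at least $K$ rounds are not clean for it. This has probability at most
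$$
(t\eta\Delta)^K\le t^KN^{-3}.
$$
There are $O(N^{9/8})$ anchors and $t=O(\log N)$. Hence, with probability $1-o(1)$, we have $S_e^t=y_e$ for every slot.

**The configuration.** View $\mathbb R^{2t}$ as a sum of $t$ planes. In plane $r$, assign the following coordinates:

- an anchor $p$ with first coordinate $i$ receives $\omega_p^r\,2^{-r/2-1}(a_i^r,1)$;
- a left item with round-$r$ sign $\bar b$ receives $2^{r/2-1}(\bar b,0)$;
- a right item with round-$r$ sign $\bar c$ receives $2^{r/2-1}(0,\bar c)$.

All left and right items have the same squared norm, namely $\sum_r2^{r-2}\le2^t$. Since $|\omega_p^r|\le2^{r-1}$, an anchor has squared norm at most $\sum_r2^{r-3}\le2^t$. The gap on $T_e$ is
$$
2\langle x_p,\ x_{\rm right}-x_{\rm left}\rangle=\sum_r\omega_p^r\chi_e^r=S_e^t .
$$
This proves property 2.

**Indistinguishability.** Let $\mathsf H_r$ be the distribution that runs the first $r$ rounds as above and draws all later bits uniformly. Then $\mathsf H_0=\mathsf{Null}$ and $\mathsf H_t=\mathsf{Real}$. Suppose polynomial-size circuits distinguish these with a fixed advantage $\alpha>0$ for infinitely many $N$. For each such $N$, some pair $\mathsf H_{r-1},\mathsf H_r$ is distinguished with advantage at least $\alpha/t$.

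A *batch* is a collection $(j_e,k_e,z_e)_e$ indexed by the slots, with independent uniform $j_e,k_e$. It is *planted* if $z$ is a mask as in (B.1), and *uniform* if $z$ is uniform.

Given a batch, draw the signs $y_e$ and run rounds $1,\dots,r-1$ with fresh keys. This determines which slots are settled. Use the given $z$ as the mask for $\sigma^r$, and draw the later bits uniformly. The resulting list has law $\mathsf H_r$ for a planted batch and $\mathsf H_{r-1}$ for a uniform batch. We therefore have a test for batches with advantage at least $\alpha/t$.

Now take a Sparse LPN instance on $3N$ variables. Divide the variables into three groups of size $N$, and keep the equations with one variable in each group. For each variable of the first group, the number of kept equations containing it is binomial with mean $\Omega(N^\gamma)$. Given these counts, the other two variables of each equation are independent and uniform in their groups.

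One batch needs $P\Delta=O(N^{3\gamma/4})$ equations for each variable of the first group. By a Chernoff bound, with probability $1-o(1)$ there are enough equations for $\lceil\log^3N\rceil$ batches. In each batch, multiply $z_e$ by $a'_{i_e}b'_{j_e}c'_{k_e}$, using fresh uniform keys for that batch. The batches are then independent, and they are either all planted or all uniform.

Apply the test to every batch. Compare the acceptance frequency with the midpoint of the test's two acceptance probabilities; this midpoint and the index $r$ are hard-wired. By Hoeffding's inequality, the error probability is at most $\exp(-\alpha^2\log^3N/(2t^2))=o(1)$. This contradicts Sparse LPN and proves property 3. ∎

### B.2 Proof of Theorem 7

**The instance.** Let $N=\lceil\Lambda^{1/4}\rceil$. Let $\Delta$ be the largest power of two that is at most
$$
\min\big\{2^{d/2-K-1},\ N^{\gamma/2},\ 2^{-K}(m/n)^{1/3}\big\}.
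$$
For large $C$ we have $\Delta\ge1$. Take $t,n_0,M_0$ from Lemma 6. Then $2t\le d$, $2^t\le2^{K+1}\Delta$, and $n_0=O(N^{9/8})=o(n)$.

Form $B=\lfloor n/(2n_0)\rfloor\ge n/(4n_0)$ disjoint blocks of $n_0$ items. Give each block an independent list from $\mathsf{Real}$, conditioned on property 2. The total number of slots is $M=BM_0\ge n\Delta/12$. Let $\mu$ be the law of the triplet in a uniform slot, and put
$$
\beta=\sqrt{\frac{n\Delta}{12m}} .
$$
Place each block at its realizing configuration, scaled by $\sqrt\beta$. Slot $e$ now has gap $\beta y_e$. All block items lie within distance $\rho_0$ of the origin, where
$$
\rho_0^2=2^t\beta\le2^{K+1}\Delta^{3/2}\sqrt{n/(12m)}\le\tfrac14 . \tag{B.2}
$$

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis and $\rho_1=w\sqrt d/2\le1/2$. Distribute the remaining items among the $2d$ points $\pm\rho_1\mathbf e_r$, using each point at least once. The configuration has diameter at most $1$ and width at least $2\rho_1/\sqrt d=w$.

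Choose a block $b^*$ and a slot $e^*$ of that block uniformly, independently of everything else. Let $\mathcal E$ be the event $y_{e^*}\widehat g(T_{e^*})\le0$. Write $\mathbb P_0$ for the law of this experiment, in which the learner is given $\mu$, the log, and the true oracle. Its risk, averaged over the instance, is at least $\beta^2\mathbb P_0(\mathcal E)$. We show that $\mathbb P_0(\mathcal E)\ge1/4-o(1)$.

**Step 1: removing the queries to one block.** Define $\mathbb P_1$ by answering queries as though all items of block $b^*$ were at the origin. The log is unchanged.

Put $\rho=\max\{\rho_0,\rho_1\}$. Every distance is at most $2\rho$ and changes by at most $2\rho_0$. Hence every gap changes by at most $16\rho_0\rho$. By (4.1), a query involving block $b^*$ contributes at most $32\rho_0^2\rho^2$ to the divergence. Other queries contribute zero.

Under $\mathbb P_0$, the choice of $b^*$ is independent of the whole interaction. The expected number of queries involving that block is therefore at most $3q/B$, even for an adaptive learner. The chain rule gives
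$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le96\,q\rho_0^2\rho^2/B .
$$
We have $q\le m/\Lambda$ and $qw^2\le\sqrt{nm}/\Lambda$. Together with (B.2), these give
$$
q\rho_0^4=O(n\Delta^3/\Lambda),\qquad q\rho_0^2\rho_1^2=O(nd\Delta^{3/2}/\Lambda).
$$
Since $d\le N$, $\Delta^3\le N^{3/4}$ and $\Lambda\ge N^4/16$,
$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)=O(n_0d\Delta^3/\Lambda)=O(N^{-9/8}).
$$
By Pinsker's inequality, $\mathbb P_0(\mathcal E)=\mathbb P_1(\mathcal E)+o(1)$.

**Step 2: replacing the list of that block.** The experiment $\mathbb P_1$ uses the list of block $b^*$ but does not use its coordinates. A logged label in slot $e$ is generated at gap $\beta y_e$, and the queries see the block at the origin. We can therefore run the experiment with any list for this block. Let $\mathbb P_2$ be its law when the list is drawn from $\mathsf{Null}$.

The indicator of $\mathcal E$ is a randomized test of this list. By averaging, we may fix $b^*$ and the other blocks without decreasing its advantage. Round all label probabilities to accuracy $m^{-2}$ and hard-wire them. There are at most $2m$ labels, so the rounding changes the law by $o(1)$.

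The resulting circuit has size polynomial in $n$ and $m$. This is polynomial in $N$, because $n\le N^{4/\epsilon}$ and $m\le n^{1/\epsilon}$. Conditioning on property 2 changes $\mathsf{Real}$ by $o(1)$ in total variation. Property 3 thus gives $\mathbb P_1(\mathcal E)=\mathbb P_2(\mathcal E)+o(1)$. This holds along every sequence of admissible parameters, and hence uniformly over them.

**Step 3: predicting a random sign.** Under $\mathbb P_2$, condition on $b^*$, $e^*$, the other blocks, all triplets, and all signs except $y_{e^*}$. This last sign is still uniform. It affects only the logged labels from slot $e^*$, whose expected number is $m/M$.

By (4.1), the divergence between the learner's views for the two values of $y_{e^*}$ is at most
$$
\frac mM\cdot\frac{(2\beta)^2}{8}\le\frac12 .
$$
Their total variation distance is at most $1/2$, so $\mathbb P_2(\mathcal E)\ge1/4$.

For large $n$, some instance therefore has risk at least $\beta^2/5=n\Delta/(60m)$. Finally,
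$$
\Delta\ge2^{-K-2}\min\big\{2^{d/2},\ \Lambda^{\gamma/8},\ (m/n)^{1/3}\big\},
$$
which proves the theorem. ∎

## C Proof of Proposition 3

**(a)** With $x_1=0$, all points lie in the unit ball. A $1/m$-net of the ball gives at most $(3m)^{nd}$ candidate configurations, one of which has every gap within $O(1/m)$ of the truth. Clip the candidates' gaps to $[-1,1]$ and apply $\tanh(\cdot/2)$.

For bounded responses, least squares over a finite class $\mathcal F$ of bounded functions has expected squared error at most twice the best error in $\mathcal F$, plus $O((1+\log|\mathcal F|)/m)$ [14, Theorem 7.1]. The inverse link is $3$-Lipschitz on the relevant range, so the claim follows.

**(b)** Put $2d$ items at the points $\pm\mathbf e_r/2$. Put the other $n'=n-2d$ items at $\tau\sigma_i$, where $\sigma_i\in\{\pm1\}^d$ are independent and uniform, and $\tau^2=n'd/(24m)$. Since $d\tau^2\le1/24$, every such configuration lies in $\mathcal X(w)$.

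Let $\mu$ choose $i$ and $r$ uniformly, and compare the distances from item $i$ to $-\mathbf e_r/2$ and to $\mathbf e_r/2$. The gap is $2\tau\sigma_{ir}$.

Flipping one sign $\sigma_{ir}$ preserves all norms. For a given triplet and one of its items, the squared changes in the gap, summed over the $d$ possible flips, total at most $16\tau^2$. By (4.1), one comparison therefore contributes at most $6\tau^2$ to the sum of the divergences over all $n'd$ flips.

There are at most $2m$ comparisons. By the chain rule, the average divergence per flip is at most $12m\tau^2/(n'd)=1/2$. Pinsker's and Jensen's inequalities show that a random $\sigma_{ir}$ is guessed incorrectly with probability at least $1/4$. Each incorrect sign costs at least $4\tau^2$ in squared error. Hence the average risk is at least $\tau^2\ge nd/(48m)$. ∎
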